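\documentclass[reqno,11pt]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}\numberwithin{theorem}{section}
\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}

\begin{document}

\title[Sequential Testing with Exponential Utility]{Sequential Testing with Exponential Utility: The Width of the Continuation Interval is Single-Peaked in Risk Aversion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Wald's Bayesian problem of testing two simple hypotheses for a decision maker with exponential utility. The observations are i.i.d., their two possible laws are mutually absolutely continuous, and the sampling cost is constant. We prove that the width of the optimal continuation interval on the log-odds scale, unless it vanishes identically, is a single-peaked function of the coefficient of absolute risk aversion, and that the peak lies at a strictly positive coefficient. In symmetric problems the sample size is therefore single-peaked along every path. Without symmetry this last property can fail. We also locate the peak as the sampling cost tends to zero. For equal error losses it lies asymptotically at the Bhattacharyya distance divided by the cost.
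\end{abstract}
\maketitle

{\small
\noindent\textsc{Key words:} optimal stopping, sequential probability ratio test, exponential utility, risk aversion, random walk

\noindent\textsc{AMS subject classifications:} Primary 62L15, Secondary 62L10, 60G50}

\section{Introduction}
In this paper we study how the length of a Bayesian sequential test depends on the attitude towards risk. A decision maker pays $c$ for each observation and finally has to name an unknown state $\theta\in\{0,1\}$. A wrong answer costs $L_\theta$. She maximizes the certainty equivalent of her total reward under an exponential utility with absolute risk aversion $\alpha\in\RR$. The case $\alpha=0$ is the classical problem of \cite{ww48} and \cite{abg49}.

The question comes from B\"auerle and Rieder \cite{br17}. They develop a theory of partially observable risk-sensitive stopping problems, name sequential probability ratio tests as an application, and prove in their Theorem 3.4 that a more risk averse decision maker does not stop later. However, their stopping reward is observable, so that stopping removes all risk. In a test the stopping reward depends on the hidden state. Sampling then insures against a wrong decision, but it also creates a risk through its random total cost. Which effect prevails, and how often can the answer change as $\alpha$ grows?

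For every $\alpha$ it is optimal to sample while the posterior log-odds stay in an interval. The width $w(\alpha)$ of this interval does not depend on the prior and measures how much evidence the decision maker demands. Our main result is that the answer changes exactly once: unless $w\equiv0$, the function $w$ increases up to some $\alpha^*>0$ and decreases afterwards, strictly so wherever it is positive. This holds for all distinct, mutually absolutely continuous laws of the observations, without moment conditions or asymptotic approximations. The corresponding statement for a single endpoint of the interval is false. The proof rests on an identity which combines the indifference conditions at the two endpoints into one Laplace transform with at most four changes of sign.

For observable rewards, comparisons like that of \cite{br17} can be found in \cite{m00} for house selling and in \cite{bp16} for continuous time. For a single piece of information it is well known that its value need not be monotone in risk aversion, see \cite{h81} and \cite{eg00}. Sufficient conditions for monotonicity with two actions are given in \cite{abks13}. Sequential information gathering under risk aversion is treated in \cite{su17} for technology adoption, with an emphasis on monotonicity in the beliefs. In \cite{acm24} ambiguity aversion, a different criterion, is shown to produce both prolonged sampling and early stopping in Wald's problem. Exponential functions of the stopping time are used as criteria in \cite{p98} for change detection and in \cite{cwar26} for one-sided tests, where R\'enyi divergences also appear. We are not aware of an earlier result on the global dependence of Wald's test on risk aversion.

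We proceed as follows. In Section \ref{sec:model} we solve the problem for fixed $\alpha$. In Section \ref{sec:eq} we derive an equation for the width and count its solutions. Section \ref{sec:risk} contains the main result, its consequences for the stopping time and two examples. In Section \ref{sec:small} we find the position and the height of the peak as $c\to0$.

\section{Risk-Sensitive Sequential Testing Problems}\label{sec:model}
Given $\theta=i$, the observations $X_1,X_2,\ldots$ are independent with density $f_i$. We write $\PP_i$ and $\EE_i$ for the corresponding probability and expectation. Throughout we assume that the two laws of $X_1$ are {\em distinct and mutually absolutely continuous}. Let
$$\xi_n:=\ln\frac{f_1(X_n)}{f_0(X_n)},\qquad \xi:=\xi_1,\qquad S_n:=\xi_1+\dots+\xi_n,\qquad S_0:=0.$$
Then $e^{S_n}$ is the density of $\PP_1$ with respect to $\PP_0$ on $\mathcal F_n:=\sigma(X_1,\ldots,X_n)$. Since $\xi$ is not a.s.\ zero, the exit time of $(S_n)$ from a bounded interval has a finite exponential moment under both measures (Stein's lemma \cite{s46}).

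A {\em test} $\delta=(\tau,d)$ consists of a stopping time $\tau\ge0$, a.s.\ finite under $\PP_0$ and $\PP_1$, and an $\mathcal F_\tau$-measurable decision $d\in\{0,1\}$. Its loss is
$$C:=c\tau+L_\theta1_{[d\ne\theta]},\qquad\mbox{where } 0<c<\min\{L_0,L_1\}.$$
For larger $c$ it never pays to sample. We put $\bar L:=L_0+L_1$. Maximizing the certainty equivalent of $-C$ amounts to minimizing the expectation of $u(C)$, where
$$u(t):=\frac{e^{\alpha t}-1}{\alpha}\quad(\alpha\ne0),\qquad u(t):=t\quad(\alpha=0).$$
A larger $\alpha$ means more risk aversion. The parameter of \cite{br17} is $\gamma=-\alpha$.

The following normalization makes the stopping cost independent of $\alpha$. Let
$$\beta:=e^{\alpha c},\qquad r_i:=\frac{u(c)}{u(L_i)}\in(0,1),\qquad R(z,\delta):=\frac{\EE_0u(C)}{u(L_0)}+e^z\,\frac{\EE_1u(C)}{u(L_1)}.$$
For prior probabilities $\pi_0,\pi_1>0$ the expectation of $u(C)$ equals $\pi_0u(L_0)R(z,\delta)$ with
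\begin{equation}\label{eq:z}
z=\ln\frac{\pi_1}{\pi_0}+\ln\frac{u(L_1)}{u(L_0)}.
\end{equation}
Thus $Z_n:=z+S_n$ differs from the posterior log-odds by a constant, which is zero if $L_0=L_1$. From $u(cn+t)=u(c)\sum_{j<n}\beta^j+\beta^nu(t)$ we obtain
\begin{equation}\label{eq:R}
R(z,\delta)=\EE_0\Big[\sum_{j<\tau}\beta^j\big(r_0+r_1e^{Z_j}\big)+\beta^\tau\big(1_{[d=1]}+e^{Z_\tau}1_{[d=0]}\big)\Big].
\end{equation}
We therefore define
$$g(z):=\min\{1,e^z\},\qquad (Tv)(z):=r_0+r_1e^z+\beta\,\EE_0v(z+\xi),$$
and $V_0:=g$, $V_{n+1}:=\min\{g,TV_n\}$. By backward induction $V_n(z)$ is the minimum of $R(z,\delta)$ over the tests with $\tau\le n$. The $V_n$ decrease to a limit $V$ with $0\le V\le g$, and
$$V=\min\{g,h\},\qquad\mbox{where } h:=TV.$$
Parts a) and b) of the next theorem follow the classical argument of \cite{ww48} and \cite{abg49}. We include the proof because $\beta$ may exceed one.

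\begin{theorem}\label{th:sprt}
\begin{itemize}
\item[a)] We have $V(z)=\inf_\delta R(z,\delta)$ for all $z\in\RR$.
\item[b)] There are unique numbers $a=a(\alpha)$ and $b=b(\alpha)$ with $h(a)=e^a$ and $h(b)=1$. The set $\{V<g\}$ equals $(a,b)$. It is empty if $a\ge b$ and contains $0$ otherwise. A test is optimal if it continues only when $Z_n\in[a,b]$, stops only when $Z_n\notin(a,b)$, and decides $d=1_{[Z_\tau>0]}$.
\item[c)] The width $w(\alpha):=(b(\alpha)-a(\alpha))^+$ is continuous on $\RR$ and vanishes for large $|\alpha|$.
\end{itemize}
\end{theorem}

\begin{proof}
a) Clearly $V\ge\inf_\delta R$. Conversely, take a test with $R(z,\delta)<\infty$ and truncate it at time $n$. The truncated loss converges a.s.\ to $C$ and is at most $C+\bar L$. Since $u(C+\bar L)=u(\bar L)+e^{\alpha\bar L}u(C)$ is integrable, dominated convergence yields $V(z)\le R(z,\delta)$.

b) As a function of $e^z$, $V$ is an infimum of affine functions with nonnegative coefficients. Hence $V$ is continuous and nondecreasing, and $e^{-z}V(z)$ is nonincreasing. Together with $V\le g$ this shows that the continuous function $h$ increases strictly from $r_0$ to $\infty$, and that $e^{-z}h(z)$ decreases strictly from $\infty$ to $r_1$. So $a$ and $b$ exist and are unique, $\{h<g\}=(a,b)$ and $\{h\le g\}=[a,b]$. If $a<b$, then $e^a=h(a)<h(b)=1$ and $1=h(b)<e^b$, i.e.\ $a<0<b$.

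For a test as in the statement we have $V(Z_n)=h(Z_n)$ on $[\tau>n]$ and $V(Z_\tau)=g(Z_\tau)$. Iterating and using $V\ge0$ gives
$$V(z)\ge\EE_0\Big[\sum_{j<\tau\wedge n}\beta^j\big(r_0+r_1e^{Z_j}\big)+\beta^\tau g(Z_\tau)1_{[\tau\le n]}\Big].$$
By \eqref{eq:R} the right-hand side increases to $R(z,\delta)$.

c) Here and later a prime marks the quantities which belong to $\alpha'$. Let $0<\varepsilon<1$. For $\alpha'$ close to $\alpha$ we have $r_i'\ge(1-\varepsilon)r_i+|\beta-\beta'|$ for $i=0,1$. Since $V\le1$, the inequality $V_n'\ge(1-\varepsilon)V$ then implies $T'V_n'\ge(1-\varepsilon)h$, and thus $V_{n+1}'\ge(1-\varepsilon)V$. By induction $h'\ge(1-\varepsilon)h$. In the same way $h\ge(1-\varepsilon)h'$ for $\alpha'$ close to $\alpha$. So $h(z)$ is continuous in $\alpha$, and by the strict monotonicity found in b) so are $a$ and $b$.

Finally $g(z+\xi)\ge g(z)g(\xi)$ gives $Tg\ge\big(r_0+r_1+\beta\,\EE_0g(\xi)\big)g$. The factor exceeds one for large $|\alpha|$, because $\beta\to\infty$ as $\alpha\to\infty$ and $r_i\to1$ as $\alpha\to-\infty$. In this case $V_n=g$ for all $n$.
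\end{proof}

As in \cite{br17} we stop in case of indifference. So the optimal stopping time is
$$\tau_\alpha:=\inf\big\{n\ge0:Z_n\notin(a(\alpha),b(\alpha))\big\}$$
with $Z_0$ given by \eqref{eq:z}.

\begin{remark}
The number $e^{w(\alpha)}$ is the ratio of Wald's two likelihood ratio thresholds. Whenever the optimal test samples at all, its error probabilities $\varepsilon_0,\varepsilon_1$ satisfy Wald's inequality $(1-\varepsilon_0)(1-\varepsilon_1)\ge e^{w(\alpha)}\varepsilon_0\varepsilon_1$, whatever the prior.
\end{remark}

\section{An Equation for the Width}\label{sec:eq}
We fix $\ell>0$ and ask for which $\alpha$ the width equals $\ell$. For this purpose we introduce two tests $\delta^+$ and $\delta^-$ which depend neither on $\alpha$ nor on the prior:
\begin{align*}
\tau^+&:=\inf\{n\ge1:S_n\notin[-\ell,0)\},& d^+&:=1_{[S_{\tau^+}\ge0]},\\
\tau^-&:=\inf\{n\ge1:S_n\notin[0,\ell)\},& d^-&:=1_{[S_{\tau^-}\ge\ell]}.
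\end{align*}
They start at the upper and at the lower end of an interval of length $\ell$. Denote their losses by $C^\pm$ and put $k_i:=e^{\alpha L_i}$. We compare $\delta^+$ with the immediate decision $1$ and $\delta^-$ with the immediate decision $0$:
\begin{align*}
F_0^+&:=\EE_0e^{\alpha C^+}-k_0,& F_1^+&:=\EE_1e^{\alpha C^+}-1,\\
F_0^-&:=\EE_0e^{\alpha C^-}-1,& F_1^-&:=\EE_1e^{\alpha C^-}-k_1.
\end{align*}
Let $D_\ell$ be the set of $\alpha$ for which all four are finite. It is a half-line, unbounded below, and by Stein's lemma $0$ is an interior point. On $D_\ell$ we define
$$H_\ell(\alpha):=F_1^-F_0^+-e^\ell F_1^+F_0^-.$$
The essential point of the next theorem is that the measure in part b) is {\em positive}. The proof reverses a piece of the path, as in the duality lemma for random walks (\cite{f71}, Section XII.2). Related factorizations for two boundaries go back to \cite{b61} and \cite{k63}. Part c) is then an instance of Laguerre's rule of signs (see \cite{ps76}, Part V). For the use of sign changes in comparisons of risk aversion see \cite{j87}.

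\begin{theorem}\label{th:H}
\begin{itemize}
\item[a)] If $\alpha\ne0$ and $w(\alpha)=\ell$, then $\alpha\in D_\ell$ and $H_\ell(\alpha)=0$.
\item[b)] There are a constant $\kappa$ and a positive measure $\nu$ on $[c,\infty)$ with $\nu(\{c+\bar L\})>0$, both independent of $\alpha$, such that
\begin{equation}\label{eq:H}
H_\ell(\alpha)=e^{\alpha\bar L}+\kappa e^{\alpha c}-e^\ell-\int e^{\alpha t}\,\nu(dt),\qquad\alpha\in D_\ell.
\end{equation}
\item[c)] $H_\ell$ has at most two zeros in $D_\ell\setminus\{0\}$.
\end{itemize}
\end{theorem}

\begin{proof}
a) By Theorem \ref{th:sprt} b), $\delta^+$ is optimal for $z=b$ and $\delta^-$ is optimal for $z=a$. Hence $R(b,\delta^+)=1$ and $R(a,\delta^-)=e^a$. In particular $\alpha\in D_\ell$, and the two equations read
\begin{equation}\label{eq:indiff}
\frac{F_0^+}{k_0-1}+e^b\frac{F_1^+}{k_1-1}=0,\qquad\frac{F_0^-}{k_0-1}+e^a\frac{F_1^-}{k_1-1}=0.
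\end{equation}
Thus the determinant $e^aF_0^+F_1^--e^bF_1^+F_0^-=e^aH_\ell(\alpha)$ vanishes.

b) For $n\ge1$ write
$$\varphi_{i,n}^\pm(\xi_1,\ldots,\xi_n):=1_{[\tau^\pm=n]}\big(1_{[d^\pm=i]}+k_i1_{[d^\pm\ne i]}\big),$$
regarded as a function on $\RR^n$. For $n=0$ put
$$\varphi_{0,0}^+:=-k_0,\qquad\varphi_{1,0}^+:=-1,\qquad\varphi_{0,0}^-:=-1,\qquad\varphi_{1,0}^-:=-k_1.$$
Then $F_i^\pm=\sum_{n\ge0}\beta^n\EE_i\varphi_{i,n}^\pm$. These series converge absolutely on $D_\ell$, since only their first terms are negative.

We first prove a deterministic identity. Let $n\ge1$, let $x_1,\ldots,x_n\in\RR$ have partial sums $s_0=0,s_1,\ldots,s_n$, and let $M:=\ell+\max_js_j$. We slide the window $(y-\ell,y)$ over this path and define
$$\Psi_n(y):=\chi_1(s_0-y)\Big(\prod_{m=1}^{n-1}1_{[-\ell<s_m-y<0]}\Big)\chi_0(s_n-y),\qquad\chi_i(t):=k_i1_{[t>0]}+1_{[t<-\ell]}.$$
We claim that
\begin{equation}\label{eq:path}
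\sum_{j=0}^ne^{s_j}\Big(\varphi_{1,j}^-\,\varphi_{0,n-j}^+-e^\ell\varphi_{1,j}^+\,\varphi_{0,n-j}^-\Big)=1_{[n=1]}e^M-\int_{-\infty}^Me^y\Psi_n(y)\,dy,
\end{equation}
where $\varphi_{1,j}^\pm$ is evaluated at the reversed sequence $(x_j,\ldots,x_1)$ and $\varphi_{0,n-j}^\pm$ at $(x_{j+1},\ldots,x_n)$.

Suppose first that the $2n+2$ points $s_j$ and $s_j+\ell$ are distinct. The step function $\Psi_n$ can jump only at these points, and at $s_j$ and $s_j+\ell$ only the factor with index $j$ changes. Note that the partial sums of $(x_j,\ldots,x_1)$ are $s_j-s_m$, $m=j-1,\ldots,0$.
\begin{itemize}
\item Let $y=s_j$. For $j\ge1$ the factors with index $m<j$ require $s_j-s_m\in(0,\ell)$ for $0<m<j$. They give the weight $k_1$ if $s_j-s_0<0$, the weight $1$ if $s_j-s_0>\ell$, and zero otherwise. So their product is $\varphi_{1,j}^-$. For $j<n$ the factors with index $m>j$ likewise have the product $\varphi_{0,n-j}^+$. The factor with index $j$ jumps by $1$ if $0<j<n$, by $-k_1$ if $j=0$ and by $-k_0$ if $j=n$. In all three cases $\Psi_n$ jumps by $\varphi_{1,j}^-\varphi_{0,n-j}^+$.
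\item Let $y=s_j+\ell$. For $j\ge1$ the factors with index $m<j$ require $s_j-s_m\in(-\ell,0)$ for $0<m<j$. They give the weight $k_1$ if $s_j-s_0<-\ell$, the weight $1$ if $s_j-s_0>0$, and zero otherwise. So their product is $\varphi_{1,j}^+$. For $j<n$ the factors with index $m>j$ have the product $\varphi_{0,n-j}^-$. The factor with index $j$ jumps by $-1$ if $0<j<n$ and by $1$ if $j\in\{0,n\}$. In all cases $\Psi_n$ jumps by $-\varphi_{1,j}^+\varphi_{0,n-j}^-$.
\end{itemize}
Hence the left-hand side of \eqref{eq:path} is the sum of the jumps of $\Psi_n$, weighted by $e^y$. Since $\Psi_n$ is bounded and equals $1_{[n=1]}$ on $(M,\infty)$, integration by parts gives \eqref{eq:path}.

For a general path replace every $x_m$ by $x_m+\varepsilon$. For all small $\varepsilon>0$ the $2n+2$ points become distinct. The values of the $\varphi$'s do not change, because the intervals which define $\tau^\pm$ are closed on the left and open on the right. The remaining terms are continuous in $\varepsilon$, so \eqref{eq:path} follows as $\varepsilon\downarrow0$.

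Now insert $x_m=\xi_m$ and apply $\EE_0$. The weight $e^{S_j}$ changes the law of $(\xi_1,\ldots,\xi_j)$ into its law under $\PP_1$, which is invariant under reversal. By independence, the left-hand side becomes the coefficient of $\beta^n$ in the Cauchy product expansion of $H_\ell$. The coefficient of $\beta^0$ is $k_0k_1-e^\ell$. With $\kappa:=e^\ell\,\EE_0\max\{1,e^\xi\}$ we obtain
$$H_\ell(\alpha)=k_0k_1-e^\ell+\kappa\beta-\sum_{n\ge1}\beta^n\,\EE_0\int_{-\infty}^Me^y\Psi_n(y)\,dy.$$
The $n$-th term of the sum is a combination of $\beta^n$, $\beta^nk_0$, $\beta^nk_1$ and $\beta^nk_0k_1$ with nonnegative coefficients which do not depend on $\alpha$. We let $\nu$ place these coefficients at $nc$, $nc+L_0$, $nc+L_1$ and $nc+\bar L$. The coefficient of $\beta k_0k_1$ is $\EE_0\min\{1,e^\xi\}>0$. This proves b).

c) The function $H_\ell$ is continuous on $D_\ell$ and smooth in its interior, where \eqref{eq:H} may be differentiated under the integral. All four $F_i^\pm$ vanish at $\alpha=0$, so $H_\ell(0)=H_\ell'(0)=0$. Suppose there are three further zeros. By Rolle's theorem $H_\ell'$ then has four distinct zeros in the interior of $D_\ell$, namely $0$ and three others. Write $\partial$ for the derivative in $\alpha$. Since $(\partial-t)f=e^{\alpha t}\partial(e^{-\alpha t}f)$, each operator $\partial-t$ lowers the number of zeros by at most one. Hence
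$$(\partial-\bar L)^2(\partial-c)\,\partial H_\ell(\alpha)=-\int(t-\bar L)^2(t-c)\,t\,e^{\alpha t}\,\nu(dt)$$
has a zero. But by b) the right-hand side is strictly negative.
\end{proof}

\section{Influence of the Risk Attitude on the Optimal Test}\label{sec:risk}

\subsection{Low Risk Aversion}
We first show that on the half-line up to
$$\alpha_0:=\frac{2c}{\max\{L_0,L_1\}^2}$$
the comparison goes in the direction opposite to Theorem 3.4 in \cite{br17}.

\begin{theorem}\label{th:later}
Let $\alpha<\alpha'\le\alpha_0$. Then $(a(\alpha),b(\alpha))\subset(a(\alpha'),b(\alpha'))$, and thus $w(\alpha)\le w(\alpha')$. If $L_0=L_1$, then $\tau_\alpha\le\tau_{\alpha'}$ for every prior and every sequence of observations, i.e.\ the more risk averse decision maker does not stop earlier.
\end{theorem}

\begin{proof}
Let $\psi_i(\alpha,t):=(t-r_i)/\beta$. We claim that $\psi_i(\cdot,t)$ is nondecreasing on $(-\infty,\alpha_0]$ for $0\le t\le\frac12$. As $\psi_i$ is affine in $t$, it suffices to consider the endpoints. For $t=0$ the claim is clear from
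$$\psi_i(\alpha,0)=-\int_0^ce^{-\alpha s}ds\Big/\int_0^{L_i}e^{\alpha s}ds.$$
For $\alpha\ne0$ we have $\psi_i(\alpha,\frac12)=\frac12-\frac12(1-e^{-\alpha c})\coth(\alpha L_i/2)$. The positive function $(1-e^{-\alpha c})\coth(\alpha L_i/2)$ extends continuously to $0$ and has the logarithmic derivative
$$-\frac c2+\Big[\frac c2\coth\frac{\alpha c}2-\frac1\alpha\Big]+\Big[\frac1\alpha-\frac{L_i}{\sinh(\alpha L_i)}\Big].$$
Both brackets are negative for $\alpha<0$. For $0<\alpha\le\alpha_0$ we use $\coth s\le1/s+s/3$ and $s/\sinh s\ge1-s^2/6$ for $s>0$. The sum of the brackets is then at most $\alpha c^2/12+\alpha L_i^2/6\le\alpha L_i^2/4\le c/2$. This proves the claim.

Now fix $z$ and put $t:=V'(z)/(1+e^z)\in[0,\frac12]$. From $V'\le T'V'$ and the claim we get
$$\EE_0V'(z+\xi)\ge\psi_0(\alpha',t)+e^z\psi_1(\alpha',t)\ge\psi_0(\alpha,t)+e^z\psi_1(\alpha,t),$$
which means $V'\le TV'$. Since also $V'\le g$, induction gives $V'\le V_n$ for all $n$. Hence $\{V<g\}\subset\{V'<g\}$. If $L_0=L_1$, the process $(Z_n)$ does not depend on $\alpha$, and the last statement follows.
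\end{proof}

\subsection{Arbitrary Risk Aversion}
We call the problem {\em symmetric} if $L_0=L_1$ and the law of $\xi$ under $\PP_1$ equals the law of $-\xi$ under $\PP_0$. The second condition holds e.g.\ for two normal laws with the same variance, and for Bernoulli laws with parameters $p$ and $1-p$. The following theorem is our main result.

\begin{theorem}\label{th:main}
Suppose that $w$ does not vanish identically.
\begin{itemize}
\item[a)] There are real numbers $\alpha_-<\alpha^*<\alpha_+$ such that $w$ vanishes outside $(\alpha_-,\alpha_+)$, is strictly increasing on $[\alpha_-,\alpha^*]$ and is strictly decreasing on $[\alpha^*,\alpha_+]$. Moreover $\alpha^*\ge\alpha_0>0$.
\item[b)] If the problem is symmetric, then for every prior and every sequence of observations $\alpha\mapsto\tau_\alpha$ is nondecreasing on $(-\infty,\alpha^*]$ and nonincreasing on $[\alpha^*,\infty)$.
\end{itemize}
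\end{theorem}

\begin{proof}
a) By Theorem \ref{th:H} a) and c), $w$ takes each positive value at most twice on $\RR\setminus\{0\}$, hence at most three times on $\RR$. By Theorem \ref{th:sprt} c) it is continuous with compact support, so it has a maximizer $\alpha^*$. Suppose that $w(\alpha_1)>w(\alpha_2)$ for some $\alpha_1<\alpha_2<\alpha^*$. Then any value strictly between $w(\alpha_2)$ and $w(\alpha_1)$ is taken in each of the four intervals into which $\alpha_1,\alpha_2,\alpha^*$ divide the line, a contradiction. So $w$ is nondecreasing to the left of $\alpha^*$, and in the same way nonincreasing to the right. It is not constant on any interval on which it is positive, which gives the strict monotonicity. Finally $w$ is nondecreasing on $(-\infty,\alpha_0]$ by Theorem \ref{th:later}, so $\alpha^*\ge\alpha_0$.

b) If $v(-z)=e^{-z}v(z)$ for all $z$, then by symmetry
$$\EE_0v(-z+\xi)=e^{-z}\EE_1v(z-\xi)=e^{-z}\EE_0v(z+\xi).$$
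Since $r_0=r_1$, this property of $v$ passes from $g$ to all $V_n$, to $V$ and to $h$. Thus $a=-b$, and $\tau_\alpha$ is the first $n$ with $|\ln(\pi_1/\pi_0)+S_n|\ge w(\alpha)/2$. Now apply a).
\end{proof}

\begin{remark}
Suppose that $w(0)>0$. By Theorem \ref{th:main} there is exactly one $\alpha\ne0$ with $w(\alpha)=w(0)$, and it is larger than $\alpha^*$. In a symmetric problem this risk averse decision maker uses the same test as the risk neutral one, for every prior. In general she does so after a fixed shift of the prior log-odds. Every other $\alpha\in(\alpha_-,\alpha_+)\setminus\{\alpha^*\}$ also has exactly one such counterpart. So a positive width determines the risk aversion up to at most two values.
\end{remark}

\begin{example}
Let $L_0=L_1=2c$ and $X_n\in\{0,1\}$ with $\PP_i(X_n\ne i)=\frac1{25}$. Then $r_0=r_1=1/(\beta+1)$ and $\EE_0g(z+\xi)=\min\{g(z),(1+e^z)/25\}$. Since $2r_0+\beta\ge1$, we get
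$$V_1(z)=\min\{g(z),\rho(1+e^z)\},\qquad\rho:=\frac1{\beta+1}+\frac\beta{25}\ge\frac9{25}.$$
If $\rho\ge\frac12$, then $V=g$. Otherwise $V_1<g$ exactly for $|z|<\ln(1/\rho-1)$, and this bound is at most $\ln\frac{16}9$. A step $\xi=\pm\ln24$ always leaves the closure of this interval, so $TV_1=Tg$ there. The monotonicity of $TV_1$ and $e^{-z}TV_1$ gives $TV_1\ge g$ outside. Hence $V=V_1$ and $w=2\ln(1/\rho-1)$. The width is positive for $\beta$ between $\frac14(23\pm\sqrt{329})$, i.e.\ approximately $1.22$ and $10.28$, and $\alpha^*=(\ln4)/c$. Here neither a risk neutral nor a very risk averse decision maker ever samples, while those in between do for priors near $\frac12$.
\end{example}

\begin{example}\label{ex:counter}
Part b) of Theorem \ref{th:main} fails without symmetry, even for equal losses. Let $c=1$, $L_0=L_1=L=2.001$, $\pi_0/\pi_1=3\cdot10^5$, and $X_n\in\{0,1\}$ with
$$p:=\PP_0(X_n=1)=10^{-12},\qquad q:=\PP_1(X_n=0)=10^{-30}.$$
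The numbers are chosen so that the estimates can be checked by hand. The better immediate decision is $0$. For $\beta=e^\alpha>1$ a test with $\tau\ge1$ is strictly better than this decision if and only if
$$\Gamma:=\frac{\beta^L-\EE_1\beta^C}{\EE_0\beta^C-1}>3\cdot10^5.$$
\begin{itemize}
\item Let $\beta=10^6$ and take $\tau=1$, $d=X_1$. The numerator is at least $\beta^L-\beta-q\beta^{L+1}>10^{12}$. The denominator is at most $\beta+p\beta^{L+1}<2.02\cdot10^6$. So $\Gamma>4\cdot10^5$.
\item Let $\beta=10^7$ and take any test with $\tau\ge1$. If it stops after $X_1=1$ with $d=1$, the denominator is at least $p\beta^{L+1}$, so $\Gamma\le1/(p\beta)=10^5$. Otherwise $C\ge2$ when $\theta=1$ and $X_1=1$. Then the numerator is at most $\beta^L-(1-q)\beta^2<1.7\cdot10^{12}$ and the denominator is at least $\beta-1$, so $\Gamma<2\cdot10^5$.
\item Let $\beta=10^8$. Stop with $d=0$ at the first zero and with $d=1$ after two ones. The numerator is at least $\beta^L-\beta^2-2q\beta^{L+2}>1.8\cdot10^{14}$. The denominator is at most $\beta+p\beta^2+p^2\beta^{L+2}<2.02\cdot10^8$. So $\Gamma>8\cdot10^5$.
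\end{itemize}
Thus $\tau_\alpha\ge1$ in the first and third case, but $\tau_\alpha=0$ in the second. In particular $-a(\alpha)$ is not single-peaked, although the width is.
\end{example}

\section{Problems with Small Sampling Cost}\label{sec:small}
We now fix $f_0,f_1,L_0,L_1$, let $c\to0$, and write $w_c$ and $\alpha_c^*$. The risk neutral width is of order $\ln(1/c)$, see \cite{c59}. We will see that the peak is of order $1/c$. Define
$$I(s):=-\ln\EE_0e^{s\xi}=-\ln\int f_0^{1-s}f_1^s,\qquad0\le s\le1.$$
This function is continuous and strictly concave with $I(0)=I(1)=0$. Its maximum $I^*$ is the {\em Chernoff information}, and $I(\frac12)$ is the {\em Bhattacharyya distance}. For $0<\lambda<I^*$ let $\underline s<\overline s$ be the two solutions of $I(s)=\lambda$ and put
$$W(\lambda):=\lambda\min\Big\{\bar L,\ \frac{L_0}{\underline s},\ \frac{L_1}{1-\overline s}\Big\}.$$
We use two classical results. Chernoff's theorem \cite{c52} gives $\PP_0(S_n\ge0)^{1/n}\to e^{-I^*}$. The identity of Sparre Andersen (\cite{f71}, Section XII.7) states that, as power series in $t$,
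\begin{equation}\label{eq:SA}
\sum_{n\ge1}\frac{t^n}n\PP_0(S_n\ge0)=\sum_{m\ge1}\frac{G(t)^m}m,\qquad G(t):=\EE_0[t^N;N<\infty],
\end{equation}
where $N:=\inf\{n\ge1:S_n\ge0\}$.

\begin{theorem}\label{th:profile}
\begin{itemize}
\item[a)] If $0<\lambda<I^*$, then $c\,w_c(\lambda/c)\to W(\lambda)$ as $c\to0$.
\item[b)] If $\lambda>I^*$, then $w_c(\lambda/c)$ is bounded uniformly in $c$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\alpha=\lambda/c>0$, so that $\beta=e^\lambda$ and $k_i=e^{\lambda L_i/c}$. Whenever $\ell:=w_c(\alpha)$ is positive, we use the notation of Section \ref{sec:eq} and put
$$A_i^\pm:=\EE_i\big[\beta^{\tau^\pm};d^\pm=1\big],\qquad B_i^\pm:=\EE_i\big[\beta^{\tau^\pm};d^\pm=0\big].$$
Since $C^\pm\ge c$, we have
\begin{equation}\label{eq:pos}
\beta-1\le F_1^+\le k_1B_1^++A_1^+,\qquad\beta-1\le F_0^-\le k_0A_0^-+B_0^-.
\end{equation}
By \eqref{eq:indiff} it follows that
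\begin{equation}\label{eq:neg}
0<-F_0^+=k_0(1-A_0^+)-B_0^+,\qquad0<-F_1^-=k_1(1-B_1^-)-A_1^-.
\end{equation}
Together with $H_\ell(\alpha)=0$ this gives, for every $\lambda>0$,
\begin{equation}\label{eq:bound}
(\beta-1)^2e^\ell\le k_0k_1.
\end{equation}

a) For $s\in\{\underline s,\overline s\}$ let $\PP^{(s)}$ make the $\xi_n$ independent with law $\beta e^{sx}\PP_0(\xi\in dx)$. For $\tau=\tau^\pm$ and events $E$ determined by $\xi_1,\ldots,\xi_\tau$ we have
$$\EE_i[\beta^\tau;E]=\EE^{(s)}\big[e^{(i-s)S_\tau};E\big].$$
The drift $-I'(s)$ is negative for $\underline s$ and positive for $\overline s$. Hence there is an $\eta>0$, independent of $c$, with
$$\PP^{(\underline s)}(S_n<0\mbox{ for all }n\ge1)\ge\eta,\qquad\PP^{(\overline s)}(S_n\ge0\mbox{ for all }n\ge1)\ge\eta.$$
Using $\underline s$ for $\delta^+$ and $\overline s$ for $\delta^-$ we obtain
\begin{equation}\label{eq:tilt}
\begin{aligned}
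A_0^+&\le1-\eta,&\quad B_0^+&\ge\eta e^{\underline s\ell},&\quad B_1^+&\le e^{-(1-\underline s)\ell},\\
B_1^-&\le1-\eta,&A_1^-&\ge\eta e^{(1-\overline s)\ell},&A_0^-&\le e^{-\overline s\ell}.
\end{aligned}
\end{equation}
By \eqref{eq:neg} we get $\eta e^{\underline s\ell}\le k_0$ and $\eta e^{(1-\overline s)\ell}\le k_1$. With \eqref{eq:bound} this shows $\limsup_{c\to0}c\ell\le W(\lambda)$.

For the lower bound let $s\in(\underline s,\overline s)$, so that $\beta e^{-I(s)}<1$. As $c\to0$ we have $r_i\to0$. A test with exactly $n$ observations and the inequality $g(z)\le e^{sz}$ therefore give
$$\limsup_{c\to0}V(z)\le\beta^n\EE_0g(z+S_n)\le e^{sz}\big(\beta e^{-I(s)}\big)^n\qquad\mbox{for all }n.$$
So every $z$ eventually lies in $\{V<g\}$, and $\ell\to\infty$.

Next we use $\EE_i\beta^\tau=1+(\beta-1)\sum_{n\ge0}\beta^n\PP_i(\tau>n)$ and the Markov inequalities
$$\PP_0(S_n\ge-y)\le e^{sy-nI(s)},\qquad\PP_1(S_n\le y)\le e^{(1-s)y-nI(s)}$$
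with $y\in\{0,\ell\}$. They yield a constant $K=K(s)$, independent of $c$, with
\begin{equation}\label{eq:K}
B_0^+\le Ke^{s\ell},\qquad A_1^+\le K,\qquad B_0^-\le K,\qquad A_1^-\le Ke^{(1-s)\ell}.
\end{equation}
Suppose that $c\ell\le W(\lambda)-\varepsilon$ along a sequence $c\to0$, for some $\varepsilon>0$. Choosing $s$ close to $\underline s$ in \eqref{eq:K} shows $B_0^+=o(k_0)$, and choosing it close to $\overline s$ shows $A_1^-=o(k_1)$. By \eqref{eq:neg} and \eqref{eq:tilt} we eventually have $-F_0^+\ge\eta k_0/2$ and $-F_1^-\ge\eta k_1/2$. We divide $H_\ell(\alpha)=0$ by $k_0k_1$ and use \eqref{eq:pos}, \eqref{eq:tilt} and \eqref{eq:K}:
\begin{align*}
\frac{\eta^2}4&\le e^\ell\Big(e^{-(1-\underline s)\ell}+\frac K{k_1}\Big)\Big(e^{-\overline s\ell}+\frac K{k_0}\Big)\\
&=e^{-(\overline s-\underline s)\ell}+K\frac{e^{\underline s\ell}}{k_0}+K\frac{e^{(1-\overline s)\ell}}{k_1}+K^2\frac{e^\ell}{k_0k_1}.
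\end{align*}
The first term tends to zero since $\ell\to\infty$, and the other three do so by the definition of $W$. This contradiction proves a).

b) If $G(\beta)\le1$, then $G(t)<1$ for $0<t<\beta$, so the left-hand side of \eqref{eq:SA} converges for these $t$. But by Chernoff's theorem its radius of convergence is $e^{I^*}<\beta$. Thus $G(\beta)>1$. The quantity
$$A_0^+=\EE_0\big[\beta^N;N<\infty,\ S_n\ge-\ell\mbox{ for all }n<N\big]$$
depends on $c$ only through $\ell$ and increases to $G(\beta)$ as $\ell\to\infty$. Since \eqref{eq:neg} forces $A_0^+<1$, the width $\ell$ is bounded.
\end{proof}

Because $w_c$ has only one peak, these pointwise limits suffice to locate it.

\begin{theorem}\label{th:peak}
Let $\sigma:=L_0/(L_0+L_1)$. Then
$$\lim_{c\to0}c\,\alpha_c^*=I(\sigma),\qquad\lim_{c\to0}c\,w_c(\alpha_c^*)=(L_0+L_1)\,I(\sigma).$$
\end{theorem}

\begin{proof}
By Theorem \ref{th:profile} a), $w_c\not\equiv0$ for small $c$, so $\alpha_c^*$ is defined. Put $W(\lambda):=0$ for $\lambda>I^*$. If $0<\lambda<I(\sigma)$, then $\underline s<\sigma<\overline s$ and $W(\lambda)=\lambda\bar L$. If $I(\sigma)<\lambda<I^*$, then $\sigma<\underline s$ or $\sigma>\overline s$. By strict concavity $I(s)/s$ is strictly decreasing and $I(s)/(1-s)$ is strictly increasing. In the two cases we obtain, respectively,
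$$W(\lambda)\le L_0\frac{I(\underline s)}{\underline s}<\bar LI(\sigma),\qquad W(\lambda)\le L_1\frac{I(\overline s)}{1-\overline s}<\bar LI(\sigma).$$
Given $0<\lambda_1<I(\sigma)<\lambda_3$ with $\lambda_3\ne I^*$, we can thus choose $\lambda_2\in(\lambda_1,I(\sigma))$ with $W(\lambda_2)>\max\{W(\lambda_1),W(\lambda_3)\}$. By Theorem \ref{th:profile} the same inequality holds for the values $w_c(\lambda_j/c)$ when $c$ is small. Theorem \ref{th:main} then gives $\lambda_1<c\alpha_c^*<\lambda_3$, which proves the first limit.

For the second limit, $w_c(\alpha_c^*)\ge w_c(\lambda/c)$ with $\lambda\uparrow I(\sigma)$ gives the lower bound. The upper bound follows from \eqref{eq:bound}, which reads $c\,w_c(\alpha_c^*)\le c\alpha_c^*\bar L-2c\ln(e^{c\alpha_c^*}-1)$.
\end{proof}

\begin{example}
For $\mathcal N(0,1)$ against $\mathcal N(\mu,1)$ we have $I(s)=\frac12\mu^2s(1-s)$ and $I^*=\mu^2/8$. If $L_0=L_1=L$, the limit of $c\,w_c(\lambda/c)$ is $2L\lambda$ for $0<\lambda<\mu^2/8$ and zero for $\lambda>\mu^2/8$. On this scale the width collapses right after its peak. If $L_0=3L_1$, the peak is already reached at $\lambda=3\mu^2/32$. The limit then decreases continuously until it collapses at $\mu^2/8$.
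\end{example}

\section{Conclusion}
In Wald's problem with exponential utility, risk aversion first raises and then lowers the amount of evidence that the decision maker demands. Unless sampling never pays, there is exactly one turning point, and it lies on the risk averse side. In symmetric problems the sample size follows this pattern path by path. In general the width is single-peaked, but a single threshold need not be. Our arguments use the exponential form of the utility, which keeps the thresholds independent of the accumulated cost. They do not cover other utility functions or more than two hypotheses.

\end{document}
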